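# The Three Tropical Ranks Govern the Width of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maslov quantization lets a Graph Neural Network (GNN) with sum aggregation approximate the Bellman–Ford algorithm using one channel. We determine how many channels are needed when a dynamic program keeps a table at every node. For shortest paths with forbidden transitions, the answer is given by the three classical ranks of the tropical transition matrix. The optimal width is the Barvinok rank for min aggregation, the real Kapranov rank (up to a square) for sum aggregation, and the tropical rank (up to a factor of two) for a freely chosen aggregator. The lower bounds hold for all continuous messages, updates and decoders. For Maslov-quantized networks we find the exact width under arbitrary transition costs. As a consequence, some min-plus programs need $O(m^2)$ sum channels but $2^{\Omega(m)}$ min channels. Others are solved by six channels of a suitable aggregator, yet need a number of sum channels that grows as a power of the table size.

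## 1 Introduction

A *dynamic programming* (DP) algorithm on a graph often keeps a table at each node, because the cost of continuing a partial solution depends on how that solution ends. Suppose that every edge $uv$ has a weight $w_{uv}$ and a label $i_{uv}\in[q]=\{1,\dots,q\}$, and that following label $i$ by label $j$ costs $\mathbf A_{ij}$. Optimal walks are then computed by

$$\mathbf d_v^{(l+1)}[j]=\min\Big(\mathbf d_v^{(l)}[j],\ \min_{u\in N(v)}\mathbf d_u^{(l)}[i_{uv}]+w_{uv}+\mathbf A_{i_{uv}j}\Big).\tag{DP}$$

For $q=1$ this is the Bellman–Ford algorithm. Larger $q$ covers turn and transfer costs, properly coloured walks, and forbidden transitions [17].

The theory of *algorithmic alignment* [8, 22] suggests executing such a recurrence with a min-aggregated GNN. Bacciu, Landolfi and Numeroso [2] showed that sum aggregation also approximates Bellman–Ford to any precision, if Maslov quantization is used to encode and decode. They proposed tropical algebra as a way to study alignment for whole families of algorithms. Applied to each entry of the table, their construction uses $q$ channels. This leaves open how many channels a given algorithm needs, whether another encoder could do much better, and whether the algorithm's own aggregator is the best one.

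Earlier work addresses neighbouring questions. The width lower bounds of Corso et al. [6], Wagstaff et al. [18] and Syed et al. [16] concern injectivity or universality. Rosenbluth et al. [14] compare aggregators when one set of parameters must serve all graph sizes. Ong and Veličković [13] describe the exact simulation of one aggregator by another through monoid homomorphisms, and give experimental evidence that fixed aggregators are inadequate. Wittig et al. [20] and Numeroso [12] study what accuracy on finitely many instances implies about a network.

We show that the required width is governed by the three ranks of a tropical matrix studied by Develin, Santos and Sturmfels [7]. When every transition is either free or forbidden, we obtain the following.

| Aggregation | Rank of $\mathbf A$ | Optimal width |
|---|---|---|
| freely chosen | tropical rank $\tau$ | between $\tau$ and $2\tau$ |
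| sum | real Kapranov rank $\kappa$ | between $\kappa$ and $\kappa(\kappa+1)/2$ |
| min | Barvinok rank $\beta$ | exactly $\beta$ |

The main result is the lower bound for sums, which is a converse to Maslov quantization. From any sequence of increasingly accurate sum networks, however nonlinear, we extract a real matrix of low rank whose zeros are exactly the forbidden transitions. That matrix in turn gives a Maslov-quantized network with a *linear* processor and at most quadratically larger width.

## 2 Background on tropical ranks

**Transition matrices.** Graphs are finite and directed, and $N(v)$ is the set of in-neighbours of $v$. Some nodes are *sources*. All entries of $\mathbf d_v^{(0)}$ are $0$ at a source and $\infty$ elsewhere. A *transition matrix* is a matrix $\mathbf A\in[0,\infty]^{q\times q}$ with a zero in every row and every column. It is a *pattern* if all its entries are $0$ or $\infty$. In that case we write $B=\{(i,j):\mathbf A_{ij}=0\}$ for the set of allowed transitions.

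**The three ranks.** For a pattern, the ranks of [7] take the following forms, which we use as definitions.

- The *tropical rank* $\tau$ is the largest $t$ for which there are rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ with $(i_a,j_a)\in B$ for all $a$, and $(i_a,j_b)\notin B$ for $a<b$.
- The *real Kapranov rank* $\kappa$ is the least rank of a real matrix whose support (set of non-zero positions) is $B$.
- The *Barvinok rank* $\beta$ is the least number of rectangles $I\times J\subseteq B$ that cover $B$.

**Maslov quantization.** For $h>0$ put $Q_h(x)=e^{-x/h}$ and $D_h(y)=-h\ln y$, with $Q_h(\infty)=0$ and $D_h(0)=\infty$. Square brackets denote entrywise application.

For any transition matrix, let $\kappa_+(\mathbf A)$ be the least $r$ for which there are $h_m\to0$ and non-negative matrices $\mathbf M_m$ of rank at most $r$ with $D_{h_m}[\mathbf M_m]\to\mathbf A$ entrywise. This is a positive version of the Kapranov rank (compare [5]). Rank means ordinary rank, so the factors of $\mathbf M_m$ may have negative entries.

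For a pattern, any fixed non-negative matrix with support $B$ can serve as $\mathbf M_m$. We may take a sum of indicators of rectangles, or the entrywise square of a matrix of rank $\kappa$. Therefore

$$\kappa_+\le\min\{\beta,\ \kappa(\kappa+1)/2\}.\tag{1}$$

## 3 Width requirements of GNNs

Fix any number of steps $k\ge1$. A *network of width $r$* starts from one of two fixed vectors at each node, according to whether the node is a source. For $l=0,\dots,k-1$ it computes

$$\mathbf x_v^{(l+1)}=\mathrm{UPD}_l\Big(\mathbf x_v^{(l)},\ \bigoplus_{u\in N(v)}\mathrm{MSG}_l\big(\mathbf x_u^{(l)},\mathbf x_v^{(l)},i_{uv},w_{uv}\big)\Big),\tag{GNN}$$

and it outputs $\mathrm{DEC}(\mathbf x_v^{(k)})\in\mathbb R^q$. Messages lie in $\mathbb R^r$, while states may have any dimension. The maps MSG, UPD and DEC are arbitrary continuous functions. An empty aggregate is a fixed vector, which is zero for sums.

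We consider four classes of networks.

- In a *sum network*, $\oplus$ is addition.
- In a *min network*, $\oplus$ is the coordinatewise minimum.
- In a *free network*, $\oplus$ is any continuous, commutative and associative operation on a subset of $\mathbb R^r$ containing the messages.
- A *Maslov network* is a sum network whose messages depend on $w_{uv}$ only through a scalar factor $Q_h(w_{uv})$, as in [2].

A network is *$(n,L,\varepsilon)$-accurate* if its output is within $\varepsilon$ of every finite entry $\mathbf d_v^{(k)}[j]$, on all graphs with in-degrees at most $n$ and weights in $[0,L]$. Let $W_{\rm sum}(\mathbf A)$ be the least $r$ such that accurate sum networks of width $r$ exist for all $n$, $L$ and $\varepsilon>0$. Define $W_{\min}$, $W_{\rm free}$ and $W_{\rm Maslov}$ in the same way. As in [2], the width is fixed, while the parameters may depend on the size and the precision.

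**Theorem 1.** *For every pattern $\mathbf A$ and every $k\geq 1$,*
$$\tau\le W_{\rm free}\le2\tau,\qquad \kappa\le W_{\rm sum}\le W_{\rm Maslov}\le\min\Big\{\beta,\frac{\kappa(\kappa+1)}2\Big\},\qquad W_{\min}=\beta.$$

**Theorem 2.** *For every transition matrix $\mathbf A$ and every $k\geq1$, we have $W_{\rm Maslov}=\kappa_+$. This width is attained with messages and updates that are linear in the states.*

All the lower bounds begin by reducing to one aggregation. Let $\varphi(i,w)$ be the first-layer message from a source to a non-source, along an edge with label $i$ and weight $w$. For a multiset $X$ of pairs in $[q]\times[0,L]$, put

$$F_j(X)=\min\Big(L,\ \min_{(i,w)\in X}w+\mathbf A_{ij}\Big).$$

**Lemma 1.** *Suppose that a network is $(n+q,L,\varepsilon)$-accurate. If $X$ and $Y$ are non-empty, have at most $n$ elements each, and satisfy $\bigoplus_X\varphi=\bigoplus_Y\varphi$, then $|F_j(X)-F_j(Y)|\le2\varepsilon$ for all $j$.*

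*Proof.* Choose labels $j_1=j,j_2,\dots,j_k$ with $\mathbf A_{j_lj_{l+1}}=0$. Take a path of non-sources $v_1\to\dots\to v_k$ whose $l$-th edge has label $j_l$ and weight $0$. For every pair in $X$, and for each of $(1,L),\dots,(q,L)$, add a new source with the corresponding edge into $v_1$. Then $\mathbf d_{v_k}^{(k)}[j_k]=F_j(X)$.

By induction on $l$, the state $\mathbf x_{v_m}^{(l)}$ is independent of $X$ for $m>l$, and $\mathbf x_{v_l}^{(l)}$ depends on $X$ only through $\bigoplus_X\varphi$. Hence $X$ and $Y$ give the same output at $v_k$. □

**Free aggregation.** With no restriction on the aggregator, the only obstruction is the dimension of the set of possible tables. The lower bound uses the Borsuk–Ulam theorem, as do those in [6, 18].

**Proposition 1.** *For a pattern, $\tau\le W_{\rm free}\le2\tau$. The upper bound is attained with zero error.*

*Proof.* Take rows and columns as in the definition of $\tau$, and let $L=1$. Consider $X=\{(i_a,w_a):a\le\tau\}$ with $w_a\in[\frac{2a-1}{2\tau},\frac{2a}{2\tau}]$. Then $F_{j_a}(X)=w_a$, and the aggregate is a continuous map from this cube of weights to $\mathbb R^r$. If $r<\tau$, the Borsuk–Ulam theorem gives two opposite boundary points with the same aggregate. Lemma 1 then forces $\varepsilon\ge1/(4\tau)$.

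For the upper bound let $H=kL+1$, which exceeds every finite entry of the tables. Let $S$ be the set of vectors $\mathbf y$ of the form $y_j=\min(H,\min_i c_i+\mathbf A_{ij})$, where $\mathbf c\in[0,H]^q$. This set is compact and closed under coordinatewise minimum.

Suppose that $y_{j_1}<\dots<y_{j_t}<H$, and let $i_a$ attain the minimum defining $y_{j_a}$. Then $(i_a,j_a)\in B$, and $(i_a,j_b)\notin B$ for $a<b$, so $t\le\tau$. Thus $H\mathbf 1-\mathbf y$ is a linear combination of at most $\tau$ vectors in $\{0,1\}^q$. It follows that $S-S$ lies in finitely many subspaces of dimension at most $2\tau$. A generic linear map $T:\mathbb R^q\to\mathbb R^{2\tau}$ is therefore injective on $S$.

Define $T\mathbf y\oplus T\mathbf y'=T\min(\mathbf y,\mathbf y')$, which is continuous by compactness. Each node stores its table truncated at $H$. An edge with label $i$ sends the image under $T$ of $(\min(H,\mathbf d_u[i]+w_{uv}+\mathbf A_{ij}))_j\in S$. The update applies a continuous extension of $(T|_S)^{-1}$ and takes the minimum with the old table. □

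**Min aggregation.** Next we show that nonlinear messages cannot improve on a cover by rectangles. We use the grid of weights $w_s=1-s/N$, for $0\le s\le N$.

**Proposition 2.** *For a pattern, $W_{\min}=\beta$. Moreover, suppose that a min network of width $r$ is $(q(N+2),1,\varepsilon)$-accurate with $\varepsilon<1/(2N)$. Then there are $N$ families, each of $r$ rectangles contained in $B$, such that the allowed entries of any one column are all covered by at least $N-r$ of the families.*

*Proof.* For a channel $c\in[r]$, define

$$\theta_{c,t}=\min_{i,\ s\le t}\varphi_c(i,w_s),\qquad z_{c,j}=\min_{i:(i,j)\notin B}\ \min_{s\le N}\varphi_c(i,w_s),$$

where an empty minimum is $\infty$. For $0\le t<N$, the $t$-th family consists of the rectangles

$$R_{c,t}=\{i:\varphi_c(i,w_{t+1})<\theta_{c,t}\}\times\{j:z_{c,j}\ge\theta_{c,t}\}.$$

These lie in $B$, because $(i,j)\notin B$ implies $z_{c,j}\le\varphi_c(i,w_{t+1})$.

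Let $(i,j)\in B$. The set $Y=\{(i',w_s):s\le t\text{ or }(i',j)\notin B\}$ has $F_j(Y)=w_t$, and adding $(i,w_{t+1})$ lowers $F_j$ by $1/N$. By Lemma 1 the aggregate changes, so some channel satisfies

$$\varphi_c(i,w_{t+1})<\min(\theta_{c,t},z_{c,j}).$$

Hence either $(i,j)\in R_{c,t}$, or $\theta_{c,t+1}<z_{c,j}<\theta_{c,t}$. Since $\theta_{c,t}$ is non-increasing in $t$, the second case occurs for at most one $t$ for each pair $(c,j)$. This proves the claim about families. With $N=qr+1$, some family covers every column, so $\beta\le r$.

Conversely, take a cover by rectangles $I_c\times J_c$, and store tables truncated at $H=kL+1$. In channel $c$, an edge with label $i$ sends $\min(H,\mathbf d_u[i]+w_{uv})$ if $i\in I_c$, and $H$ otherwise. Entry $j$ is updated to the minimum of its old value and the channels with $j\in J_c$. □

**Maslov networks.** Here the transition costs are arbitrary. The following proposition proves Theorem 2.

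**Proposition 3.** *Accurate Maslov networks of width $r$ exist for all $n,L,\varepsilon$ if and only if $\kappa_+(\mathbf A)\le r$. In that case their messages and updates can be chosen linear in the states.*

*Proof.* Suppose that $\kappa_+\le r$. Take $h=h_m$ and $\mathbf M=\mathbf M_m$ from the definition, and write $\mathbf M_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$ with vectors in $\mathbb R^r$. Start from $\sum_i\mathbf a_i$ at the sources and from $\mathbf 0$ elsewhere, and iterate

$$\mathbf x_v\leftarrow\mathbf x_v+\sum_{u\in N(v)}Q_h(w_{uv})\,\langle\mathbf x_u,\mathbf b_{i_{uv}}\rangle\,\mathbf a_{i_{uv}}.\tag{2}$$

The numbers $y_v[j]=\langle\mathbf x_v,\mathbf b_j\rangle$ then follow the recurrence

$$y_v[j]\leftarrow y_v[j]+\sum_{u\in N(v)} Q_h(w_{uv})\,y_u[i_{uv}]\,\mathbf M_{i_{uv}j}.$$

After $k$ steps, $y_v[j]$ is a sum of at most $q(n+1)^k$ terms $Q_h(\text{cost})$. The terms range, with repetitions, over the walks of at most $k$ edges from a source to $v$, preceded by an arbitrary label and followed by $j$. Their transitions are priced by $D_h[\mathbf M]$. Thus $D_h(y_v[j])$ is within $h\ln(q(n+1)^k)$ of the least cost whenever that cost is finite.

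If transitions are priced by $\mathbf A$ instead, the least cost is $\mathbf d_v^{(k)}[j]$, because every column of $\mathbf A$ has minimum zero. Let $H$ exceed all finite table entries for weights in $[0,L]$. Each cost involves at most $k+1$ matrix entries, so the costs truncated at $H$ converge uniformly as $m\to\infty$. The continuous decoder $D_h(\max(y_v[j],Q_h(H)))$ is therefore accurate for large $m$.

Conversely, take $(2q+2,L,\varepsilon)$-accurate Maslov networks with $L\to\infty$ and $\varepsilon\to0$. Write $\varphi(i,w)=Q_h(w)\mathbf a_i$. The multisets $\{(i,0),(i,1)\}$ and $\{(i,w),(i,w)\}$ have the same sum when $Q_h(w)=(1+e^{-1/h})/2$. Lemma 1, applied to a column with $\mathbf A_{ij}=0$, gives

$$2\varepsilon\ge w\ge h(1-e^{-1/h})/2.$$

The right side is positive and increasing in $h$, so $h\to0$.

Put $\lambda=e^{-L/h}$, $\Theta=e^{2\varepsilon/h}$ and $\mathbf E=Q_h[\mathbf A]$. Eventually $\lambda\le1/(4\Theta)$. Let $\mathbf c,\mathbf c'\in\mathbb R_+^q$, not both zero, satisfy $\sum_i c_i\mathbf a_i=\sum_i c_i'\mathbf a_i$. Scale them together so that their largest entry is $1/2$. The weights $D_h(c_i+\lambda)$ and $D_h(c'_i+\lambda)$ lie in $[0,L]$ and define two multisets with equal sums. Lemma 1 gives

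$$\max_i c_i\mathbf E_{ij}\le\Theta\big(\max_i c_i'\mathbf E_{ij}+\lambda\big)\quad\text{for all }j.\tag{3}$$

We have $\sum_i c_i'\ge1/(4\Theta)$. This is clear if some $c'_i=1/2$. Otherwise some $c_i=1/2$, and it follows from (3) at a column with $\mathbf E_{ij}=1$.

Now fix $j$, and set $g_i=\mathbf E_{ij}+\lambda$ and $C=8q\Theta^2$. Then

$$\langle\mathbf g,\mathbf c\rangle\le q\Theta\sum_i c_i'\mathbf E_{ij}+2q\Theta\lambda\le C\langle\mathbf g,\mathbf c'\rangle.$$

Since this holds for all such $\mathbf c,\mathbf c'$, Farkas' lemma gives a vector $\mathbf b_j$ with $g_i\le\langle\mathbf a_i,\mathbf b_j\rangle\le Cg_i$ for all $i$. The positive matrix $\mathbf M_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$ has rank at most $r$, and

$$|D_h(\mathbf M_{ij})-\min(\mathbf A_{ij},L)|\le h\ln(2C)=4\varepsilon+h\ln(16q)\to0.\qquad\square$$

**Sum aggregation.** An arbitrary continuous message cannot be rescaled by changing the edge weight, so the convexity used above is no longer available. We first recover it from connectedness, and then turn approximate zeros into exact ones. The first step is a quantitative relative of the fact that sums of non-flat continua have interior points [3].

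**Lemma 2.** *Let $C\subset\mathbb R^r$ be compact and path-connected, with $\mathbf 0\in C$, and let $K$ be the convex hull of $C\cup-C$. For every integer $\rho\ge1$, each point of $\rho K$ is a sum of at most $r(\rho+2r+1)$ elements of $C\cup-C$.*

*Proof.* We may assume that $C$ spans $\mathbb R^r$. Choose a basis $\mathbf c_1,\dots,\mathbf c_r\in C$ with maximal absolute determinant, and use coordinates in this basis. By Cramer's rule, $K\subseteq[-1,1]^r$.

Let $\gamma_a:[0,1]\to C$ be a path from $\mathbf 0$ to $\mathbf c_a$. The map

$$G(\mathbf x)=\sum_{a=1}^r\big(\lfloor x_a\rfloor\mathbf c_a+\gamma_a(x_a-\lfloor x_a\rfloor)\big)$$

is continuous, and $\|G(\mathbf x)-\mathbf x\|_\infty\le2r$. For $\mathbf y\in\rho K$, the map $\mathbf x\mapsto\mathbf y+\mathbf x-G(\mathbf x)$ sends the cube $[-\rho-2r,\rho+2r]^r$ into itself. By Brouwer's theorem it has a fixed point. There $\mathbf y=G(\mathbf x)$, which is a sum of the required form. □

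Let $B_0\subseteq B_1\subseteq[q]^2$. An *$(N,R)$-staircase of dimension $r$* for $(B_0,B_1)$ consists of vectors $\mathbf a_{i,s},\mathbf b_{j,t}\in\mathbb R^r$, for $i,j\in[q]$ and $0\le s,t\le N$, such that

$$|\langle\mathbf a_{i,s},\mathbf b_{j,t}\rangle|\ \begin{cases}\ge R&\text{if }(i,j)\in B_0\text{ and }s>t,\\ \le1&\text{if }(i,j)\notin B_1\text{ or }s\le t.\end{cases}\tag{4}$$

Here $N$ and $R$ are positive integers.

**Proposition 4.** *Let $\rho=2(qN)^2R$ and $n=q+1+r(\rho+2r+1)$. If a sum network of width $r$ is $(n,1,\varepsilon)$-accurate for a pattern, with $\varepsilon<1/(2N)$, then $(B,B)$ has an $(N,R)$-staircase of dimension $r$.*

*Proof.* Put $\psi(i,w)=\varphi(i,w)-\varphi(i,1)$ and $\mathbf a_{i,s}=\psi(i,w_s)$, where again $w_s=1-s/N$. Fix $j$ and $t$. Call a pair $(i,w)\in[q]\times[0,1]$ *harmless* if $w\ge w_t$ or $(i,j)\notin B$. The image $C$ of the harmless pairs under $\psi$ is a finite union of paths starting at $\mathbf 0$. Let $K$ be the convex hull of $C\cup -C$. It contains $\mathbf a_{i,s}$ whenever $(i,j)\notin B$ or $s\le t$.

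We claim that $\mathbf a_{i,s}\notin\rho K$ when $(i,j)\in B$ and $s>t$. Otherwise Lemma 2 gives multisets $X,Y$ of harmless pairs with

$$\mathbf a_{i,s}+\sum_X\psi=\sum_Y\psi,\qquad |X|+|Y|\le r(\rho+2r+1).$$

Let a bar denote the replacement of all weights by $1$. The multisets

$$X'=\{(i,w_s)\}\uplus X\uplus\bar Y,\qquad Y'=\{(i,1)\}\uplus\bar X\uplus Y$$

have equal sums under $\varphi$. But $F_j(X')\le w_s\le w_t-1/N$ and $F_j(Y')\ge w_t$, contradicting Lemma 1.

The claim concerns at most $qN$ vectors $\mathbf a$. For each of them, separation gives a vector $\mathbf f_{\mathbf a}$ with $|\langle\cdot,\mathbf f_{\mathbf a}\rangle|\le1$ on $K$ and $\langle\mathbf a,\mathbf f_{\mathbf a}\rangle>\rho$. Set

$$\mathbf b_{j,t}=\frac1{qN}\sum_{\mathbf a}\xi_{\mathbf a}\mathbf f_{\mathbf a},$$

where the $\xi_{\mathbf a}$ are independent and uniform in $[-1,1]$. Always $|\langle\cdot,\mathbf b_{j,t}\rangle|\le1$ on $K$. Conditioning on all coefficients except $\xi_{\mathbf a}$ shows that $|\langle\mathbf a,\mathbf b_{j,t}\rangle|<R$ has probability at most $RqN/\rho=1/(2qN)$. By the union bound, some choice satisfies (4). □

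A single block of a staircase does not bound $\kappa$. For example, the rank-one matrix $(R^{\,i-j+1})$ has entries at least $R$ on and below the diagonal and at most $1$ above it, whereas that triangular support forces full rank. The next proposition shows that arbitrarily long staircases do bound $\kappa$. The difficulty is that different directions may grow at unrelated rates, so we remove the fastest-growing directions and argue by induction.

We use Tarski's transfer principle [4]: a finite system of polynomial equations and inequalities with integer coefficients that is solvable in some ordered field is solvable in $\mathbb R$.

**Proposition 5.** *Suppose that $(B_0,B_1)$ has $(N,R)$-staircases of dimension $r$ for all $N$ and $R$. Then some real matrix $\mathbf M$ of rank at most $r$ satisfies $B_0\subseteq\operatorname{supp}\mathbf M\subseteq B_1$.*

*Proof.* We use induction on $r$. If $B_0=\emptyset$, which is forced when $r=0$, take $\mathbf M=\mathbf 0$. Assume from now on that $B_0\ne\emptyset$.

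*Step 1: making the growth accelerate.* We claim that, after possibly transposing both $B_0$ and $B_1$, the following holds. For every $m$ there are an $(m,m)$-staircase and vectors $\mathbf z_0,\dots,\mathbf z_m$ whose Euclidean norms $\zeta_s$ are non-decreasing, such that

$$\|\mathbf b_{j,t}\|\le1,\qquad \|\mathbf a_{i,s}\|\le\zeta_s,\qquad \zeta_{s+r}\ge\zeta_s^2\ge1,\qquad |\langle\mathbf z_s,\mathbf b_{j,t}\rangle|\le1\ \text{ for }s\le t,\tag{5}$$

whenever the indices are in range.

Start from a staircase with $N$ large, and then $R$ large. Put

$$\mathbf P_t=\delta\mathbf I+\sum_{i,\,s\le t}\mathbf a_{i,s}\mathbf a_{i,s}^\top,$$

where $\delta>0$ satisfies $\delta\|\mathbf b_{j,t}\|^2\le1$ for all $j,t$. Divide every $\mathbf b_{j,t}$ by $\sqrt{1+q(N+1)}$. We obtain an $(N,m)$-staircase with

$$\mathbf 0\prec\mathbf P_0\preceq\dots\preceq\mathbf P_N,\qquad \mathbf a_{i,s}^\top\mathbf P_s^{-1}\mathbf a_{i,s}\le1,\qquad \mathbf b_{j,t}^\top\mathbf P_t\mathbf b_{j,t}\le1.\tag{6}$$

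Let $\mu_t=\ln\det\mathbf P_t$. Colour each triple $s<t<t'$ according to whether $\mu_{t'}-\mu_t\ge\mu_t-\mu_s$. By Ramsey's theorem we may keep $m+1$ indices all of whose triples have the same colour. Renumber them $0,\dots,m$.

If the inequality fails on these triples, pass to

$$\mathbf a'_{j,s}=\mathbf b_{j,m-s},\qquad \mathbf b'_{i,t}=\mathbf a_{i,m-t},\qquad \mathbf P_t'=\mathbf P_{m-t}^{-1}.$$

This is a staircase for the transposed sets. It satisfies (6), and the inequality now holds on all triples. One of the two orientations occurs for infinitely many $m$, and hence is available for all $m$ by truncation. The conclusion of the proposition is invariant under transposition, so we fix that orientation.

Multiply the $\mathbf a$'s by $\mathbf P_0^{-1/2}$ and the $\mathbf b$'s by $\mathbf P_0^{1/2}$, and replace $\mathbf P_t$ by $\mathbf P_0^{-1/2}\mathbf P_t\mathbf P_0^{-1/2}$. Now $\mathbf P_0=\mathbf I$ and $\mu_{t+1}\ge2\mu_t\ge0$. Let $\mathbf z_s$ be a top eigenvector of $\mathbf P_s$, scaled so that $\zeta_s^2$ is its eigenvalue. Then $\mu_s/r\le\ln\zeta_s^2\le\mu_s$. Since $2^r\ge2r$, this gives $\zeta_{s+r}\ge\zeta_s^2$. The rest of (5) follows from (6), the equality $\mathbf z_s^\top\mathbf P_s^{-1}\mathbf z_s=1$, and Cauchy–Schwarz.

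*Step 2: passing to a complete field.* Take a non-principal ultraproduct over $m$. We obtain vectors over an ordered field, indexed by all $s,t\in\mathbb N$, which satisfy (5), and satisfy (4) for every integer $R$. For $(i,j)\in B_0$ we have $\zeta_1\ge|\langle\mathbf a_{i,1},\mathbf b_{j,0}\rangle|$, so $\zeta_1$ exceeds every integer.

By (5), the elements bounded in absolute value by some $\zeta_s$ form a convex subring, which contains all coordinates of our vectors. Its maximal ideal consists of the $x$ with $|x|<1/\zeta_s$ for all $s$. The quotient is an ordered field, and the quotient map preserves weak inequalities. Let $\mathbb F$ be the completion of this quotient by Cauchy sequences.

In the ordered field $\mathbb F$, relations (4) and (5) still hold, every element is bounded by some $\zeta_s$, and Cauchy sequences converge. Let

$$\mathcal O=\{x\in\mathbb F:|x|\le p\text{ for some integer }p\}.$$

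This is a proper subring of $\mathbb F$. We call a subset of $\mathbb F^r$ *bounded* if a single element of $\mathbb F$ bounds all its coordinates in absolute value.

*Step 3: the structure of modules.* Let $K$ be an $\mathcal O$-module with $\mathcal O^r\subseteq K\subseteq\mathbb F^r$, and let $V$ be the largest $\mathbb F$-subspace contained in $K$. We claim that $K$ is the sum of $V$ and a bounded set.

If $E$ is a coordinate subspace complementary to $V$, then $K=V+(K\cap E)$, and $K\cap E$ contains no non-zero subspace. It therefore suffices to prove that $K$ is bounded when $V=0$. We do this by induction on the dimension, so that $K'=K\cap(\mathbb F^{r-1}\times0)$ is bounded.

Suppose first that the last coordinates of $K$ are bounded by some $c\ge1$. For $\mathbf x\in K$ we have $\mathbf x/c-(x_r/c)\mathbf e_r\in K'$, so $K$ is bounded.

Otherwise $K$ contains vectors $c_p\mathbf y_p$, for $p\in\mathbb N$, where $\mathbf y_p$ has last coordinate $1$, the $c_p$ increase, and $c_p\ge\zeta_p$. For $p'\ge p$ we have $c_p/c_{p'}\in\mathcal O$, and hence $c_p(\mathbf y_{p'}-\mathbf y_p)\in K'$. So $(\mathbf y_p)$ is a Cauchy sequence, with a limit $\mathbf y\neq\mathbf 0$. Given $c\in\mathbb F$, for large $p$ we have

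$$c\mathbf y=(c/c_p)\,c_p\mathbf y_p+c(\mathbf y-\mathbf y_p)\in K+\mathcal O^r=K.$$

Thus $\mathbb F\mathbf y\subseteq K$, which contradicts $V=0$.

*Step 4: extracting exact zeros.* Consider the $\mathcal O$-modules

$$\Lambda=\{\mathbf x:\langle\mathbf x,\mathbf b_{j,t}\rangle\in\mathcal O\text{ for all }j\text{ and all large }t\},\qquad K_i=\mathcal O^r+\sum_s\mathcal O\,\mathbf a_{i,s}.$$

By (4) and (5), $K_i\subseteq\Lambda$. Let $U$ and $V_i\subseteq U$ be the largest subspaces of $\Lambda$ and $K_i$. The module $\Lambda$ contains every $\mathbf z_s$, so it is unbounded. Step 3 gives $U\ne0$. Define

$$Z_j=\{\mathbf x\in U:\langle\mathbf x,\mathbf b_{j,t}\rangle=0\text{ for all }t\},\qquad B'=\{(i,j):V_i\not\subseteq Z_j\}.$$

If $(i,j)\notin B_1$, pairing with $\mathbf b_{j,t}$ maps $K_i$ into $\mathcal O\neq\mathbb F$. It must then vanish on the subspace $V_i$. Hence $B'\subseteq B_1$.

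Since $\mathbb F$ is infinite, we can choose $\mathbf p_i\in V_i$ outside every $Z_j$ with $(i,j)\in B'$. We can then choose linear forms $f_j$ on $U$ that vanish on $Z_j$ and at no $\mathbf p_i\notin Z_j$. The matrix $(f_j(\mathbf p_i))$ has support $B'$ and rank at most $\dim U$. By transfer, some real matrix $\mathbf M'$ has the same two properties.

*Step 5: removing $U$.* Let $\pi$ be a linear projection of $\mathbb F^r$ onto $U$, and put $\tilde{\mathbf a}_{i,s}=\mathbf a_{i,s}-\pi\mathbf a_{i,s}$. These vectors lie in $\Lambda\cap\ker\pi$.

By Step 3, write $\mathbf a_{i,s}=\mathbf f_{i,s}+\mathbf g_{i,s}$, where $\mathbf f_{i,s}\in V_i$ and the $\mathbf g_{i,s}$ form a bounded set. The vectors $\pi\mathbf g_{i,s}$ form a bounded subset of $U$, so they lie in the $\mathcal O$-span of a suitably scaled basis of $U$. This finite basis lies in $\Lambda$. Hence there is a single index $t^*$ such that $\langle\pi\mathbf g_{i,s},\mathbf b_{j,t}\rangle\in\mathcal O$ for all $i,j,s$ and all $t\ge t^*$.

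Now $\pi\mathbf a_{i,s}=\mathbf f_{i,s}+\pi\mathbf g_{i,s}$, and $\mathbf f_{i,s}\in Z_j$ when $(i,j)\notin B'$. Therefore

$$\langle\tilde{\mathbf a}_{i,s},\mathbf b_{j,t}\rangle-\langle\mathbf a_{i,s},\mathbf b_{j,t}\rangle\in\mathcal O\qquad\text{for }(i,j)\notin B',\ t\ge t^*.\tag{7}$$

Since $\tilde{\mathbf a}_{i,s}\in\Lambda$, we can choose indices $t^*\le s_0<t_0<s_1<t_1<\cdots$ such that $\langle\tilde{\mathbf a}_{i,s_p},\mathbf b_{j,t}\rangle\in\mathcal O$ for all $i,j$ and all $t\ge t_p$. By this choice, (4) and (7), the pairing $\langle\tilde{\mathbf a}_{i,s_p},\mathbf b_{j,t_{p'}}\rangle$

- lies in $\mathcal O$ if $p\le p'$ or $(i,j)\notin B_1$;
- lies outside $\mathcal O$ if $p>p'$ and $(i,j)\in B_0\setminus B'$.

These pairings factor through $\ker\pi$. Restrict to $p,p'\le N$, and divide by an integer that bounds the finitely many pairings lying in $\mathcal O$. For every $R$, the result is an $(N,R)$-staircase over $\mathbb F$ for $(B_0\setminus B',B_1)$, of dimension $r-\dim U<r$. By transfer, such staircases exist over $\mathbb R$.

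The induction hypothesis gives a real matrix $\mathbf M''$ of rank at most $r-\dim U$ with $B_0\setminus B'\subseteq\operatorname{supp}\mathbf M''\subseteq B_1$. For all but finitely many $\xi\in\mathbb R$, the support of $\mathbf M'+\xi\mathbf M''$ is the union of the two supports. This is the required matrix. □

*Proof of Theorem 1.* Propositions 4 and 5 give $\kappa\le W_{\rm sum}$. Maslov networks are sum networks, and their width is bounded by Proposition 3 and (1). The remaining claims are Propositions 1 and 2. □

**Separating the aggregators.** Both gaps between the three widths can be large, and they appear at explicit precisions. The first example uses a matrix due to de Wolf [21], also known from its role in extension complexity [9].

**Corollary 1.** *Let the labels be the subsets of $[m]$, and forbid the transition from $x$ to $y$ exactly when $|x\cap y|=1$. Then $W_{\rm sum}\le1+m(m+1)/2$. In contrast, no min network of width $r<\frac12(3/2)^m$ is $(q(2r+2),1,\varepsilon)$-accurate for any $\varepsilon<1/(4r)$.*

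*Proof.* Identify sets with their indicator vectors. The non-negative matrix

$$(1-|x\cap y|)^2=1-\sum_a x_ay_a+2\sum_{a<b}x_ax_by_ay_b$$

has support $B$ and rank at most $1+m(m+1)/2$. Proposition 3 gives the upper bound.

For the lower bound, apply Proposition 2 with $N=2r$. Every allowed entry is covered by at least half of the families. So some family covers at least half of the $3^m$ pairs of disjoint sets. Kaibel and Weltge [10] proved that a rectangle with no pair satisfying $|x\cap y|=1$ contains at most $2^m$ disjoint pairs. Hence $r2^m\ge3^m/2$. □

The saving comes from the signs in (2). Entries of the table are read from the channels by subtraction, which the tropical semiring lacks.

It is known that the tropical rank does not bound the Kapranov rank [11, 15]. To obtain a gap in width at constant error, we combine Proposition 4 with a counting argument used for sign rank by Alon, Moran and Yehudayoff [1].

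**Corollary 2.** *Let $p$ be a prime and $q=p^2+p+1$. There is a $q\times q$ pattern that is computed exactly by free networks of width $6$, but for which no sum network of width $r\le\sqrt q/(2\log_2(22q))$ is $(3q^3,1,\varepsilon)$-accurate for any $\varepsilon<1/2$.*

*Proof.* Index rows by the points and columns by the lines of the projective plane of order $p$. Forbid an arbitrary subset of the $q(p+1)$ incident pairs. This gives more than $2^{q\sqrt q}$ patterns. None has a forbidden $2\times2$ block, so all have $\tau\le3$, and Proposition 1 applies.

By padding with zeros, it suffices to consider the largest integer $r$ allowed in the statement, and we may assume $r\ge1$. Proposition 4 with $N=1$ and $R=2$ needs in-degree $q+1+r(4q^2+2r+1)\le3q^3$. So if a pattern has an accurate network, it is described by the strict signs of the $q^2$ polynomials $\langle\mathbf a_{i,1},\mathbf b_{j,0}\rangle^2-2$ in $2qr$ variables.

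Warren's theorem [19] bounds the number of strict sign vectors of $M$ polynomials of degree at most $D$ in $\ell\le M$ variables by $(4eDM/\ell)^\ell$. Here this is at most $(22q)^{2qr}\le2^{q\sqrt q}$. Hence some pattern has no accurate network. □

**Mixed and deeper networks.** Suppose that each of $r$ channels uses sum, mean, min or max, in the spirit of [6]. For fixed $n$ and $L$, all states and messages range over compact sets. Maslov quantization then replaces each min or max channel by one sum channel, with arbitrarily small error in the output. One further channel counts neighbours, which handles means and empty neighbourhoods. Our lower bounds for sums therefore apply to such networks with $r+1$ in place of $r$.

Suppose instead that a network has any number $\ell$ of layers, and that its messages do not depend on the receiver's state, as in the architecture of [2]. In the graphs of Lemma 1, the states of the sources do not depend on $X$. The lemma therefore holds with $\varphi$ replaced by the concatenation of the $\ell$ messages sent by a source. The lower bounds for sum and min, including both corollaries, then apply with $\ell r$ in place of $r$.

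## 4 Conclusion

For shortest paths with forbidden transitions, each of the three tropical ranks measures the width required by one kind of aggregation. A family of these algorithms can be approximated by sum networks of bounded width exactly when its real Kapranov rank is bounded. In that case a linear processor with Maslov encoding and decoding suffices. Using the algorithm's own min aggregator can cost exponentially many channels, and a suitable non-standard aggregator can beat every mixture of sum, mean, min and max by an unbounded factor.

We have not determined the exact value of $W_{\rm sum}$ between $\kappa$ and $\kappa_+$. For general transition costs, our characterization covers Maslov networks only. When messages depend on the receiver, the lower bounds assume one layer per step of the algorithm. Finally, all results concern representation in exact arithmetic, and whether training finds the low-rank networks (2) remains open.

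## References

[1] N. Alon, S. Moran, and A. Yehudayoff. "Sign rank versus VC dimension". *Conference on Learning Theory*. 2016.

[2] D. Bacciu, F. Landolfi, and D. Numeroso. "A Tropical View of Graph Neural Networks". *ESANN*. 2023.

[3] T. Banakh, E. Jabłońska, and W. Jabłoński. "The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$". *Topological Methods in Nonlinear Analysis* 54 (2019).

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] M.-C. Brandenburg, G. Loho, and R. Sinn. "Tropical positivity and determinantal varieties". *Algebraic Combinatorics* 6 (2023).

[6] G. Corso, L. Cavalleri, D. Beaini, P. Liò, and P. Veličković. "Principal Neighbourhood Aggregation for Graph Nets". *NeurIPS*. 2020.

[7] M. Develin, F. Santos, and B. Sturmfels. "On the rank of a tropical matrix". *Combinatorial and Computational Geometry*. MSRI Publications 52, 2005.

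[8] A. Dudzik and P. Veličković. "Graph Neural Networks are Dynamic Programmers". *NeurIPS*. 2022.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. "Linear vs. semidefinite extended formulations: exponential separation and strong lower bounds". *STOC*. 2012.

[10] V. Kaibel and S. Weltge. "A short proof that the extension complexity of the correlation polytope grows exponentially". *Discrete & Computational Geometry* 53 (2015).

[11] K. H. Kim and F. W. Roush. "Kapranov rank vs. tropical rank". *Proceedings of the AMS* 134 (2006).

[12] D. Numeroso. "Approximate Graph Networks Contain Exact Dynamic Programs". arXiv:2612.44607 (2026).

[13] E. Ong and P. Veličković. "Learnable Commutative Monoids for Graph Neural Networks". *Learning on Graphs*. 2022.

[14] E. Rosenbluth, J. Tönshoff, and M. Grohe. "Some Might Say All You Need Is Sum". *IJCAI*. 2023.

[15] Y. Shitov. "A separation between tropical matrix ranks". arXiv:1712.03071 (2017).

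[16] A. Syed, A. Nambiar, and J. W. Siegel. "Embedding Dimension Lower Bounds for Universality of Deep Sets and Janossy Pooling". arXiv:2605.08377 (2026).

[17] S. Szeider. "Finding paths in graphs avoiding forbidden transitions". *Discrete Applied Mathematics* 126 (2003).

[18] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. "Universal Approximation of Functions on Sets". *Journal of Machine Learning Research* 23 (2022).

[19] H. E. Warren. "Lower bounds for approximation by nonlinear manifolds". *Transactions of the AMS* 133 (1968).

[20] S. Wittig, A. Vasileiou, R. R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. "Which Algorithms Can Graph Neural Networks Learn?" arXiv:2602.13106 (2026).

[21] R. de Wolf. "Nondeterministic quantum query and communication complexities". *SIAM Journal on Computing* 32 (2003).

[22] K. Xu, J. Li, M. Zhang, S. S. Du, K.-i. Kawarabayashi, and S. Jegelka. "What Can Neural Networks Reason About?" *ICLR*. 2020.
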